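# On the Unpredictability of Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Vöcking proposed the replicator dynamics as a model for the evolution of selfish traffic and asked how long it takes to reach its final equilibrium. We show that their relative replicator dynamics converges to a single equilibrium in every multicommodity network, but that it is PSPACE-hard to tell to which one, or when. This holds for acyclic networks with affine latency functions and a uniform initial flow, and the two outcomes to be distinguished differ in the routes of almost half of all traffic.

For the classical replicator dynamics, in which all commodities adapt at the same rate, we locate the limit of predictability. The flow at time $T$ can be computed up to an additive error $\epsilon$ in time polynomial in $\log T$ and $1/\epsilon$. Predicting the route of one given commodity is PSPACE-complete.

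## 1 Introduction

Selfish routing with infinitesimal agents has the reputation of being a tame game. Its equilibria minimise a convex potential [4], for affine latency functions one of them can be computed in polynomial time, and many learning rules approach them quickly [5, 10]. One would expect such a population to be easy to forecast.

Fischer and Vöcking [11] modelled the behaviour of this population by the replicator dynamics. To make the model independent of the unit of latency, they let each commodity react relative to its own average latency. They bounded the time until most agents are nearly satisfied, and observed that such a state can be lost again when "sleeping minorities" grow. Their convergence proof does not cover the relative dynamics with several commodities, and they left open how long it takes to reach the final equilibrium.

We prove that the final equilibrium always exists. Our main result is that neither this equilibrium nor the time to reach it can be estimated efficiently, unless P = PSPACE. An arbitrarily small part of the traffic can carry out any polynomial-space computation and then permanently redirect the rest according to the result. For the classical dynamics we show that a minority can compute just as well, while the bulk of the traffic remains predictable.

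Hardness of prediction is known in other settings. Replicator dynamics in general matrix games can simulate Turing machines [2, 14], and several equilibrium selection methods for bimatrix games are PSPACE-complete [12]. The simplex method [8, 9] and online gradient descent on changing loss functions [7] can solve hard problems along their way. Closest to our work, Šíma and Orponen [19] simulate space-bounded computations by continuous-time Hopfield networks. These have a Lyapunov function, but a non-convex one, and they store bits in bistable units. We know of no such result for evolutionary dynamics with a convex potential.

Convexity is the main obstacle. With affine latencies and constant rates, the replicator dynamics is, in suitable coordinates, the gradient flow of a convex function. Two trajectories never move apart, so a fading bit cannot be restored. We therefore compute almost without loss. By the method of Barrington [3], as applied to PSPACE by Cai and Furst [6], it suffices to carry one token between five places under the control of a clock. We carry it by many projections at small angles, as in the quantum Zeno effect [1]. The projections are performed by sleeping minorities that wake up at the right moments. The clock is a linear program in the style of Klee and Minty [15].

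Section 2 recalls the models. Section 3 treats the existence of the final equilibrium, and Section 4 states our results on prediction. The proofs follow in Section 5, and Section 6 lists some questions that remain.

## 2 Known Models

### 2.1 Selfish Routing

We are given a directed network with a non-negative, non-decreasing, Lipschitz continuous latency function $l_e$ on each edge $e$. Commodity $i$ has a demand $d_i>0$ and the set $P_i$ of paths from its source to its sink. The demands sum to 1. A *flow* $x$ distributes each $d_i$ over $P_i$. It is *uniform* if it does so evenly. We write
$$x_e=\sum_{p\ni e}x_p,\qquad l_p(x)=\sum_{e\in p}l_e(x_e),\qquad \bar l_i(x)=\frac1{d_i}\sum_{p\in P_i}x_pl_p(x),$$
and we assume $\bar l_i(x)>0$ for all flows. The vector of path latencies is $l(x)$.

A flow is a *Wardrop equilibrium* if every commodity uses only its shortest paths. The equilibria are the minimisers of the convex potential $\Phi(x)=\sum_e\int_0^{x_e}l_e(u)\,du$.

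Distances $\|x-x'\|$ between flows are measured in the 1-norm. The relative entropy $\mathrm{KL}(x\|x')=\sum_px_p\ln(x_p/x'_p)$ satisfies Pinsker's inequality $\|x-x'\|^2\le2\,\mathrm{KL}(x\|x')$.

Latencies are *affine* if $l_e(u)=a_eu+b_e$ with rational $a_e,b_e\ge0$. In computational problems all numbers are written in binary, and an initial flow is given as a list of paths with their flow values.

### 2.2 Replicator Dynamics

Following [11], the flow evolves according to
$$\dot x_p=\lambda_i(x)\,x_p\,\bigl(\bar l_i(x)-l_p(x)\bigr),\qquad p\in P_i.\tag{1}$$
The *classical* dynamics has $\lambda_i=1$, and the *relative* dynamics has $\lambda_i=1/\bar l_i$. Paths without initial flow stay empty. We delete them from the sets $P_i$, so equilibria are always meant with respect to the remaining paths. Along a solution,
$$\dot\Phi=-\sum_i\lambda_i\sum_{p\in P_i}x_p(l_p-\bar l_i)^2.\tag{2}$$
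A flow is an *$\epsilon$-approximate equilibrium* if at most $\epsilon$ of the traffic has latency at least $1+\epsilon$ times the average of its commodity.

## 3 The Final Equilibrium

Convergence is known when all commodities have the same rate [11, 17]. Our first result removes this restriction for the relative dynamics.

**Proposition 1.** *Every solution of the relative dynamics, and of the classical dynamics, converges to a Wardrop equilibrium $x^\infty$.*

All equilibria have the same latencies, but they may route the traffic very differently. For the classical dynamics with affine latencies, $x^\infty$ is the equilibrium $x'$ that minimises $\mathrm{KL}(x'\|x(0))$. Selection rules of this kind are known, see [16].

The reason is short. Two equilibria $x',x''$ have equal loads on all edges with $a_e>0$, so $(x'-x'')\cdot l(x)=0$ for every flow $x$. Hence $\mathrm{KL}(x'\|x(t))-\mathrm{KL}(x''\|x(t))$ is constant in $t$. For $x''=x^\infty$, letting $t\to\infty$ shows that the constant is non-negative.

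Thus the limit of the classical dynamics solves a convex program. As we show next, the relative dynamics behaves very differently.

## 4 Complexity of Prediction

Deciding whether a quantified Boolean formula is true is PSPACE-complete. Selfish traffic can decide it.

**Theorem 1.** *Fix $0<\epsilon\le1/10$. From a quantified Boolean formula of length $n$ one can compute in polynomial time an acyclic network with affine latencies, a set of marked paths, and a time $T$ with the following properties. One commodity has a constant number of paths, all others have exactly two, and no commodity has more than one marked path. The relative dynamics started at the uniform flow satisfies:*

1. *If the formula is false, then $\|x(t)-x(0)\|\le\epsilon$ for all $t\ge0$.*
2. *If the formula is true, then $\|x(t)-x(0)\|\le\epsilon$ for $t\le2^n$, but at all times $t\ge T$ the marked paths carry at least $1-\epsilon$ of the total traffic.*

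In these networks $x(t)$ is an $\epsilon$-approximate equilibrium at all times. Having reached such an equilibrium therefore says little about the routes that will finally be used.

Define the *final convergence time* as the first time from which on $\|x(t)-x^\infty\|\le1/4$. For $\epsilon=1/10$, the marked paths carry at most $0.55$ in any flow within distance $\epsilon$ of $x(0)$. In case 2 they carry at least $0.9$ in the limit. This yields the following answer to the question of [11].

**Corollary 1.** *For the relative dynamics with affine latencies it is PSPACE-hard to compute a flow within distance $1/4$ of $x^\infty$. It is also PSPACE-hard to distinguish final convergence time $0$ from final convergence time at least $2^n$, in instances of size polynomial in $n$.*

The computation itself does not depend on the relative rates.

**Theorem 2.** *The following promise problem is PSPACE-complete. Given a network with affine latencies, an initial flow, a path $p$ and a time $T$, decide whether under the classical dynamics $p$ carries at least 99% or at most 1% of its commodity at time $T$. Hardness holds for acyclic networks with two paths per commodity and a uniform initial flow.*

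The proof has a consequence outside routing. It is PSPACE-hard to predict, up to a constant error, one coordinate of the gradient flow of an explicit smooth convex function. The function is a linear term plus a positive combination of terms $\ln\cosh(\cdot)$ of linear forms.

The commodity observed in Theorem 2 has an exponentially small demand. Unless P = PSPACE, its demand cannot be made inverse polynomial, because the bulk of the traffic can be fast-forwarded.

**Theorem 3.** *Given a network with affine latencies, an initial flow, a time $T$ and $\epsilon>0$, one can compute a flow within distance $\epsilon$ of the state $x(T)$ of the classical dynamics in time polynomial in the input length and $1/\epsilon$. In particular, the running time is polynomial in $\log T$.*

## 5 Proofs

We begin with convergence.

*Proof (of Proposition 1).* By (2) and LaSalle's principle, at every limit point all used paths of a commodity have the same latency. If two limit points $x,x'$ have the same support, then
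$$0=(x-x')\cdot(l(x)-l(x'))=\sum_e(x_e-x'_e)\bigl(l_e(x_e)-l_e(x'_e)\bigr).$$
All terms are non-negative, so $x$ and $x'$ have the same edge latencies and the same averages $\bar l_i$. Thus $l_p$ and $\bar l_i$ take finitely many values on the limit set. This set is connected, so they converge along the solution. If $\lim l_p<\lim\bar l_i$ for some $p\in P_i$, then $x_p$ would grow without bound. Hence every limit point is an equilibrium.

Fix a limit point $x^*$. Let $c_i=1/\lambda_i(x^*)$ and $H=\sum_ic_i\sum_{p\in P_i}x_p^*\ln(x_p^*/x_p)$. Then
$$\dot H=-\sum_ic_i\lambda_i(x)D_i,\qquad D_i=\sum_{p\in P_i}(x_p-x_p^*)\,l_p(x).$$
Put $\delta=\|x-x^*\|$, $\beta=\max_e|l_e(x_e)-l_e(x_e^*)|$ and $G=(x-x^*)\cdot l(x^*)$. Each commodity contributes a non-negative amount to $G$. With constants depending on the network, we get
$$|D_i|=O(G+\delta\beta),\qquad |c_i\lambda_i(x)-1|=O(G+\beta),\qquad \sum_iD_i=\Omega(G+\beta^2).$$
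The last bound uses that the latencies are monotone and Lipschitz. Since $G$ and $\beta$ are $O(\delta)$, it follows that $\dot H\le-(1-O(\delta))\sum_iD_i\le0$ near $x^*$.

By Pinsker's inequality, small sublevel sets of $H$ lie in this neighbourhood, so they cannot be left. The solution enters each of them because $x^*$ is a limit point. Hence $x(t)\to x^*$. □

The hardness proofs need three lemmas. The first turns a formula into a sequence of projections. We write $\mathbf 1_j$ for unit vectors.

**Lemma 1.** *Given a quantified Boolean formula, one can compute in polynomial time a power of two $K$ and, for any given $k\ge0$, an affine function $\psi_k$ on $\mathbb R^7$ with integer coefficients, such that $\psi_0=1-u_1$, $\psi_k=0$ for $k\ge K$, and the following holds. Let $u^0=0$, and let $u^{k+1}$ be the Euclidean projection of $u^k$ onto $\{\psi_k\le0\}$. Then all $u^k$ lie in the unit ball, and for some $\alpha\ge0.9$:*

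- *if the formula is true, then $u^K=\alpha\mathbf 1_7$;*
- *if it is false, then $u^K=\alpha\mathbf 1_1$ and $u^k_7=0$ for all $k$.*

*Proof.* After adding dummy quantifiers, the value of the formula is that of a complete binary NAND tree of linear depth whose leaves can be evaluated in polynomial time. We use Barrington's construction [3], which rests on the fact that every 5-cycle in $S_5$ is a commutator of two 5-cycles.

For a node $v$ and a 5-cycle $\sigma$ we define a word $W(v,\sigma)$ over $S_5$ whose product is $\sigma$ if $v$ is true and the identity otherwise. For a leaf it is a single letter. If $v$ has children $v_0,v_1$, choose 5-cycles with $\pi\rho\pi^{-1}\rho^{-1}=\sigma^{-1}$ and put
$$W(v,\sigma)=W(v_0,\pi)\,W(v_1,\rho)\,W(v_0,\pi^{-1})\,W(v_1,\rho^{-1})\,\sigma.$$
Any given letter can be found in polynomial time by descending the tree. Take the word of the root for a cycle that maps 1 to 2, and apply its letters to a token in place 1. The token ends in place 2 if the formula is true, and in place 1 otherwise.

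A *move* $a\to b$ carries the token to $b$ if it is at $a$. We use it only when the token is not at $b$. A transposition $(a\,b)$ consists of the moves $a\to6$, $b\to a$, $6\to b$. So every letter consists of twelve moves, some of which may be idle. Append the move $2\to7$, and let $J$ be 20 times the total number of moves.

A token at $a$ is represented by a positive multiple of $\mathbf 1_a$. The function $\psi_0$ creates it at place 1. A move $a\to b$ is represented by the $J$ functions
$$j\,u_a-(J-j)\,u_b,\qquad j=1,\dots,J.$$
They do not affect a token outside $\{a,b\}$. A token at $a$ is projected successively onto the rays through $(J-j)\mathbf 1_a+j\mathbf 1_b$ and arrives at $b$. Consecutive rays enclose an angle of at most $2/J$, so its length is multiplied by at least $\cos^J(2/J)\ge1-2/J$. The total loss is at most $0.1$. Idle moves and the padding to a power of two use $\psi_k=0$. □

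The second lemma describes these projections by a point that slides in one fixed polyhedron with polynomially many facets. From now on a prime denotes the derivative with respect to a time variable $\tau$.

**Lemma 2.** *Let $T_0\ge4K$ be a power of two with polynomially many bits. One can compute in polynomial time a matrix $A^0$ with entries in $\{0,\pm1\}$, an integer vector $c$ and an integer $M\ge1$ with the following properties. Among the columns are two called* one *and* clk *and seven memory columns $1,\dots,7$. There is a continuous piecewise linear curve $Y$ on $[0,T_0]$, with memory part $Y_{\rm mem}$, such that:*

1. *$A^0Y\le0$, $Y_{\rm one}=1$, $Y_{\rm clk}=\tau$, and $Y(0)$ and $Y'$ have Euclidean norm at most $M$.*
2. *$Y_{\rm mem}$ moves along the segment from $u^k$ to $u^{k+1}$ during $[4k,4k+1]$ and rests during $[4k+1,4k+4]$.*
3. *At almost every time there are multipliers $\pi_i\in[0,M]$ with $\pi_i(A^0Y)_i=0$, and numbers $f_{\rm one},f_{\rm clk}\in[-M,M]$, such that*
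$$c+(A^0)^{\top}\pi=-Y'_{\rm mem}+f_{\rm one}\mathbf 1_{\rm one}+f_{\rm clk}\mathbf 1_{\rm clk}.\tag{3}$$
4. *Each of the two linear forms $\pm y_7-y_{\rm one}$ is the sum of three rows of $A^0$.*

*Proof.* Let $\varphi_1,\dots,\varphi_B$ be the functions $\pm2^j,\pm2^ju_1,\dots,\pm2^ju_7$, where $j$ ranges up to the bit length of the coefficients in Lemma 1. Each $\psi_k$ equals $\sum_a\beta_a\varphi_a$ for bits $\beta_a$ that a Boolean circuit of polynomial size computes from $k$. Let the integer $U\ge1$ bound all $|\varphi_a|$ on $[-1,1]^7$.

*The clock.* We build a circuit with input $\tau\in[0,T_0]$ and gates $v_j=\max\{0,F_j\}$, $j=1,\dots,N$, where $F_j$ is an integer affine function of $\tau$ and earlier gates. Such circuits can take absolute values, clip to $[0,1]$, and evaluate Boolean gates.

Start with $\rho=|\tau-1|$ and apply $\rho\mapsto|\rho-2^j|$ for $2^j=T_0/2,\dots,4$. Then $\gamma=2-|\rho-2|$ is the distance from $\tau$ to $4\mathbb Z+1$.

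Next start with $\rho=\tau$. For the same values $2^j$, clip $\rho-2^j+1$ to $[0,1]$ and subtract $2^j$ times the result from $\rho$. For $\tau\in[4k,4k+2]$ the clipped values are the binary digits of $k$. Feed them into the Boolean circuit and clip its outputs. We obtain gates $\beta_a$ that always lie in $[0,1]$ and describe $\psi_k$ whenever $\tau\in[4k,4k+2]$. Let $V(\tau)$ be the vector of all gate values.

*The polyhedron.* Regard the gates, including $\gamma$ and the $\beta_a$, as variables, and put
$$G(v,u)=\sum_{a=1}^B\max\{\varphi_a(u)-U(1-\beta_a),\,-U\beta_a\}-BU\gamma.$$
Consider the constraints
$$v_j\ge0,\qquad v_j\ge F_j(y_{\rm clk},v),\qquad u\in[-1,1]^7,\qquad G(v,u)\le0.\tag{4}$$
They become linear with one auxiliary variable for each maximum. For $u\in[-1,1]^7$ and $\tau\in[4k,4k+2]$ we have
$$G(V(\tau),u)=\psi_k(u)-BU\,|\tau-4k-1|.$$
For $\tau\in[4k+2,4k+4]$ we have $\gamma\ge1$, so $G(V(\tau),u)\le0$ on the whole cube.

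For $\tau\in[4k,4k+1]$ let $Y_{\rm mem}$ be the projection of $u^k$ onto $\{\psi_k\le BU(4k+1-\tau)\}$, and let it rest until $4k+4$. Together with $y_{\rm clk}=\tau$, $v=V(\tau)$ and the values of the maxima, this gives a continuous piecewise linear curve satisfying (4). Whenever $Y_{\rm mem}$ moves, $G(V(\tau),Y_{\rm mem})=0$ and $Y'_{\rm mem}=-\nu\nabla\psi_k$ with $\nu=BU/\|\nabla\psi_k\|_2^2\le BU$.

*Optimality.* Let $\Lambda$ bound the absolute values of the coefficients of the $F_j$. Give gate $j$ the cost $c_j=(BU)^2(1+2\Lambda)^{N-j}$, and all other variables cost 0. We claim that the curve minimises $c\cdot v+Y'_{\rm mem}\cdot u$ subject to (4) and $y_{\rm clk}=\tau$.

Take a feasible $(v,u)$ and let $\Delta=v-V(\tau)$. The constraints give $\Delta_j\ge-\Lambda\sum_{i<j}|\Delta_i|$, hence $\Delta_j\ge|\Delta_j|-2\Lambda\sum_{i<j}|\Delta_i|$. Summing with weights $c_j$ yields
$$c\cdot\Delta\ge(BU)^2\|\Delta\|_1.$$
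This proves the claim when the memory rests. When it moves, use $G(V(\tau),u)\le G(v,u)+BU\|\Delta\|_1$ to get
$$Y'_{\rm mem}\cdot(u-Y_{\rm mem})=-\nu\,G(V(\tau),u)\ge-(BU)^2\|\Delta\|_1.$$
Adding the two inequalities proves the claim.

*Normal form.* Multiply all constant terms by a new variable $y_{\rm one}$, to be fixed at 1. Remove coefficients other than $0,\pm1$ by binary expansion, obtaining $\hat y=2y$ from the equations $\tilde y=y$ and $\hat y=y+\tilde y$. Write equations as pairs of inequalities. Call all variables introduced so far *primary*.

Finally, rewrite each inequality on fresh copies of its variables, which gives a *main row*. Tie each copy to its primary variable by two opposite *link rows*. The resulting system is $A^0y\le0$. All added variables are linear functions of the old ones, so the curve extends and remains optimal. Properties 2 and 4 hold by construction.

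Linear programming duality gives (3) with non-negative multipliers on tight rows. By Carathéodory's theorem, the rows with $\pi_i>0$ can be chosen linearly independent after deleting the columns one and clk. Cramer's rule then bounds $\pi$, $f_{\rm one}$ and $f_{\rm clk}$ by a computable number with polynomially many bits. Such a bound also holds for $Y(0)$ and $Y'$, since the circuit has polynomial size. □

We now describe how a matrix becomes a routing game. We ignore the normalisation of the total demand, since scaling all demands and inversely scaling all slopes does not change the evolution of the shares.

Let $A$ be a matrix with entries in $\{0,\pm1\}$. Each row $i$ has a *mass* $m_i>0$ and a *length* $C_i>0$. Each column $j$ has a *weight* $w_j>0$ and an *offset* $b_j\in\mathbb R$. Let $\theta>0$.

- Column $j$ becomes two edges $j^+$ and $j^-$ with latency functions $\theta w_j(x+|b_j|\pm b_j)$.
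- Row $i$ becomes a commodity of demand $2m_i$ with a plus path and a minus path. If $A_{ij}=1$, the plus path uses $j^+$ and the minus path uses $j^-$. If $A_{ij}=-1$, the roles are reversed.

Write the flows on the two paths as $m_i(1\pm s_i)$ with $s_i=\tanh z_i$. The uniform flow is $z=0$. In the time $\tau=\theta t$, define
$$g_j=b_j+\sum_iA_{ij}m_is_i,\qquad y_j'=-w_jg_j,\qquad y(0)=0,\qquad r=Ay.\tag{5}$$
The latency of $j^\pm$ is $\theta w_j(\sum_i|A_{ij}|m_i+|b_j|)\pm\theta w_jg_j$. For small $\theta$, a private edge of constant latency at the source of commodity $i$ brings the constant parts on either path to a total of $C_i$. The two path latencies are then $C_i\mp\theta r_i'$, the average latency is $C_i-\theta s_ir_i'$, and (1) becomes
$$z_i'=\lambda_ir_i'.\tag{6}$$
Since $|g_j|\le|b_j|+\sum_im_i$, we can choose $\theta$ so small that always $\theta|r_i'|\le\epsilon C_i/3$. For the relative dynamics, (6) then gives
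$$C_iz_i'=r_i'+\zeta_i',\qquad\text{where }\zeta_i(0)=0\text{ and }|\zeta_i'|\le2\theta\,(r_i')^2/C_i.\tag{7}$$
For constant $C_i$ this means $s_i=\tanh((r_i+\zeta_i)/C_i)$. A short commodity thus acts as a wall at $r_i=0$. Its plus path sleeps while $r_i<0$ and fills up when $r_i$ reaches 0.

To make this precise, call $\sigma\in[-1,1]$ an *$\eta$-fit at $R$* for length $C$ if
$$(\tanh(\rho/C)-\sigma)(\rho-R)\ge-\eta\qquad\text{for all real }\rho.$$
We use two kinds of fits.

**(F1)** If $R\le0$ and $(1+\sigma)R=0$, then $\sigma$ is a $C$-fit. Indeed, with $s=\tanh(\rho/C)$ we have $(s-\sigma)(\rho-R)\ge(s-\sigma)\rho\ge-(1-|s|)|\rho|\ge-C$.

**(F2)** If $|R|\le C$ and $|\sigma-\tanh(R/C)|\le\xi\le1/15$, then $\sigma$ is a $15\xi^2C$-fit. Indeed, the slope of $\tanh$ exceeds $1/15$ on $[-2,2]$. So the product is non-negative when $|\rho-R|\ge15\xi C$, and it is always at least $-\xi|\rho-R|$.

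The third lemma shows that errors accumulate only polynomially with time.

**Lemma 3.** *Let the* core *be a set of rows and columns such that core rows have constant lengths and no entries outside core columns. On core columns put $|v|_w^2=\sum_jv_j^2/w_j$. Let $Y$ be a continuous piecewise linear curve on $[0,T_0]$, indexed by these columns. Suppose that at almost every time there are* targets *$\sigma_i$ such that:*

- *for core rows, $\sigma_i$ is an $\eta_i$-fit at $(AY)_i$, and $\sum_{i\in\rm core}m_i(\eta_i+2|\zeta_i|)\le\eta$;*
- *for all other rows, $\sigma_i=s_i$;*
- *the defect $\chi_j=Y_j'+w_j(b_j+\sum_iA_{ij}m_i\sigma_i)$ satisfies $|\chi|_w\le\xi$.*

*Then $|y-Y|_w\le2\xi T_0+\bigl(|Y(0)|_w^2+2\eta T_0\bigr)^{1/2}$ on $[0,T_0]$.*

*Proof.* Let $\Delta=y-Y$. By (5) and the definition of a fit,
$$\tfrac12\bigl(|\Delta|_w^2\bigr)'=-\sum_{i\in\rm core}m_i(s_i-\sigma_i)\bigl(r_i-(AY)_i\bigr)-\sum_j\frac{\Delta_j\chi_j}{w_j}\le\eta+\xi|\Delta|_w.$$
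So the maximum $S$ of $|\Delta|_w$ satisfies $S^2\le|Y(0)|_w^2+2\eta T_0+2\xi T_0S$. □

We can now prove the main theorem. A core performs the computation, a sensor reads the result, an amplifier copies the state of the sensor to almost all traffic, and a timer slows the sensor down so that the result is kept forever.

*Proof (of Theorem 1).* Let $Z=\lceil\ln(2/\epsilon)\rceil$, and let $\kappa$ be the least power of two with $\kappa\ge200Z/\epsilon$. Apply Lemma 2 with $T_0=4\kappa^2K$, and let $n_0$ be the number of rows of $A^0$.

The construction has large parameters $D,m,W,\ell,W_1$ and small parameters $\delta,\mu,\delta_1,\theta$. They are chosen in the order
$$D;\quad m;\quad\delta,W,\mu;\quad\ell;\quad\delta_1,W_1;\quad\theta.$$
Each only has to pass explicit bounds in terms of the earlier ones. Thus $\ell$ is polynomial, the others have polynomially many bits, and all can be computed in polynomial time.

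*Core.* The core has the columns of $A^0$. Memory columns have weight 1, the column clk has weight $1/D$, and the others have weight $W$. The core rows are:

- the rows of $A^0$, with mass $m$ and length $\delta$;
- the *anchor* $y_{\rm one}$, with mass $m$ and length 1;
- the *brake* $y_{\rm clk}$, with mass $2D$ and length $2DT_0$.

With an integer $a$ such that $|a-m\tanh1|\le1$, and with $A^0_i$ denoting row $i$, the offsets are
$$b=c+m\sum_iA^0_i-a\,\mathbf 1_{\rm one}-D\,\mathbf 1_{\rm clk}.$$

*Amplifier.* For $0\le k<\ell$ add rows $(k,1),\dots,(k,4)$ of mass $2^k\mu$, and add a last row $(\ell,1)$ of mass $2^\ell\mu$. For each $k<\ell$ add four columns of weight $W_1$ and offset 0:

- for $h=1,2,3$, the column $E_{k,h}$ has $+1$ in row $(k,h)$ and $-1$ in row $(k,h+1)$;
- the column $S_k$ has $+1$ in rows $(k,1)$ and $(k,4)$, and $-1$ in row $(k+1,1)$.

Row $(0,1)$ is the *sensor*, denoted by $*$. It has a further entry $+1$ in memory column 7. All other amplifier rows have length $\delta_1$. The marked paths are the plus paths of the amplifier rows.

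*Timer.* Both paths of the sensor end with a common edge of latency $x/(8Z\mu)$. Their other constant parts sum to $1/(4Z)$. The *timer* is one more commodity, with demand $4\kappa\mu$ and $\kappa$ paths. All of them begin with a private edge of latency $2\kappa^2K/\theta$. One continues over the common edge of the sensor, and the others over separate edges of latency $2\kappa$. If $q$ is the share of the timer on its first path, then (7) holds for the sensor with the variable length
$$C_*=\frac{1+\kappa q}{2Z},\qquad C_*(0)=\frac1Z.$$

*Parameters.* We require $D\ge M$, $m\ge60M$, $14\kappa\mu\le m$ and $\theta\le2^{-n}$. We also require that initially $\sum_im_iC_i\le2m$, to which the anchor contributes $m$, and that
$$2T_0\Bigl(\mu+\frac{2M}{\sqrt D}+\frac M{\sqrt W}\Bigr)+\Bigl(\frac{M^2}W+2T_0\Bigl(n_0m\delta+\frac{61M^2}m\Bigr)\Bigr)^{1/2}\le\frac1\kappa.\tag{8}$$
We choose $\ell$ so that the amplifier has at least a $1-\epsilon/4$ fraction of the demand. Further conditions on $\delta_1$, $W_1$ and $\theta$ appear below.

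*Step 1: the network has no unintended paths.* Each row visits its columns in a fixed order. Link rows go from the primary variable to the copy, and main rows use any order. With $S_{-1}$ denoting memory column 7, the rows $(k,1),\dots,(k,4)$ use the orders
$$(S_{k-1},E_{k,1},S_k),\qquad(E_{k,1},E_{k,2}),\qquad(E_{k,3},E_{k,2}),\qquad(E_{k,3},S_k).$$
Give every commodity its own source and sink. Join consecutive edges of each intended path by a connector of latency 0, and merge identical connectors.

Consider the digraph on the columns with an arc for each consecutive pair. It is acyclic. From a copy one can only reach later copies of the same main row, and each primary variable has at most one copy in that row. The amplifier never leads back to the core, and $E_{k,2}$ has no outgoing arc. Hence the first and last column of every row are joined by exactly one directed path.

Each arc comes from one row or from two opposite rows, so its connectors match the two edges of one column with the two edges of the next. Thus every row has exactly its two intended paths. The edge shared with the timer leads only to sinks and creates no others.

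*Step 2: the timer.* The sensor always puts load $2\mu$ on the common edge, whose latency is therefore $(1+2\kappa q)/(4Z)\le\kappa$. So the first path of the timer is shorter than the others by an amount in $[\kappa,2\kappa]$. The average latency of the timer lies between $2\kappa^2K/\theta$ and twice this value. Hence
$$\frac1{4\kappa K}\le\Bigl(\ln\frac q{1-q}\Bigr)'\le\frac1{\kappa K}.$$
As $q(0)=1/\kappa$, we get $q(4K)\le e^{4/\kappa}/\kappa$ and $q(T_0)\ge1/2$. The function $\omega=1/(ZC_*)=2/(1+\kappa q)$ is therefore decreasing, with
$$\omega(0)=1,\qquad\omega(4K)\ge1-4/\kappa,\qquad\omega(T_0)\le4/\kappa.\tag{9}$$

*Step 3: targets.* With the multipliers of Lemma 2, put $\sigma_i=\pi_i/m-1\in[-1,0]$ for the rows of $A^0$, and
$$\sigma_{\rm anchor}=\frac{a-f_{\rm one}}m,\qquad\sigma_{\rm brake}=\tanh\frac\tau{2DT_0}.$$
The first are $\delta$-fits by (F1). The target of the anchor is within $2M/m$ of $\tanh1$, so it lies in $[0,0.8]$ and is a $60M^2/m^2$-fit by (F2). The target of the brake is a 0-fit. By (3),
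$$b+\sum_{i\in\rm core}m_i\sigma_iA_i=-Y'_{\rm mem}+(f_{\rm clk}-D+2D\sigma_{\rm brake})\,\mathbf 1_{\rm clk}.\tag{10}$$
Take these targets at a time when the memory rests, replace that of the brake by $(D-f_{\rm clk})/(2D)\in[0,1]$, and give the amplifier rows the value 0. By (10), the resulting constant vector $s^\circ$ satisfies $b+\sum_im_is_i^\circ A_i=0$.

*Step 4: bounds that hold forever.* Let $\Psi=\sum_jw_jg_j^2$. By (6), $s_i'$ has the sign of $r_i'$, so
$$\Psi'=-2\sum_im_ir_i's_i'\le0.$$
By (7) and Cauchy–Schwarz, $|\zeta_i'|\le\theta Q\Psi$ with $Q=2\sum_jw_j/\min_iC_i(0)$. Consider
$$H=\sum_im_iC_i\bigl(\ln(2\cosh z_i)-s_i^\circ z_i\bigr).$$
Its terms are non-negative, since $\ln(2\cosh z)\ge|z|$. The choice of $s^\circ$ gives $\sum_im_i(s_i-s_i^\circ)r_i'=\sum_jg_jy_j'=-\Psi$. For $\theta\le1/(4Q\sum_im_i)$ we obtain
$$H'\le-\Psi/2+\mu\,C_*'\,(|z_*|+1).$$

Consider any initial time interval on which $|z_*|\le13Z$. Since $C_*$ grows by at most $\kappa/(2Z)$ in total, on this interval
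$$H+\tfrac12\int_0^\tau\Psi\le2m\ln2+7\kappa\mu\le2m,\qquad\text{and hence}\qquad|\zeta_i|\le4mQ\theta.\tag{11}$$
We choose $\theta$ last, so the $\zeta_i$ are as small as we wish.

A row of $A^0$ contributes at least $m\max\{0,C_iz_i\}$ to $H$, and the anchor contributes at least $m|z_{\rm anchor}|/5$. Property 4 of Lemma 2 therefore gives
$$|y_7|\le5H/m+4\max_i|\zeta_i|\le11.$$

The value $\Psi(0)=\sum_jw_jb_j^2$ does not depend on $W_1$, and each amplifier column has $|g_j|\le(\Psi(0)/W_1)^{1/2}$. Such a column compares two shares $s_i$, or one share with the mean of two others. By induction along the amplifier, each of its rows satisfies
$$|s_i-s_*|\le\frac{4\ell}\mu\Bigl(\frac{\Psi(0)}{W_1}\Bigr)^{1/2}.$$
Since $|z_*|\le13Z$, a large $W_1$ ensures
$$|z_i-z_*|\le\epsilon/4\qquad\text{for all amplifier rows }i.\tag{12}$$

In every amplifier column $\sum_iA_{ij}m_i=0$. Hence the sum of $m_ir_i$ over the amplifier rows is $\mu y_7$. So the function $\tilde y=r_*+\zeta_*$ satisfies
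$$\tilde y=y_7+\zeta_*-\sum_{i\ne*}\frac{m_i}\mu(\delta_1z_i-\zeta_i),$$
where the sum runs over the amplifier. By (11) and (12), small $\delta_1$ and $\theta$ give $|\tilde y-y_7|\le1/\kappa$. In particular $|\tilde y|\le12$.

Finally, (7) says that $z_*'=Z\omega\tilde y'$. Integration by parts gives
$$\frac{z_*(\tau)}Z=\omega(\tau)\,\tilde y(\tau)+\int_0^\tau(-\omega')\,\tilde y.\tag{13}$$
The right-hand side is a weighted average of $\tilde y$ over $[0,\tau]$, so $|z_*|\le12Z$. By continuity, $|z_*|$ never reaches $13Z$. All bounds of this step thus hold for all $\tau\ge0$.

*Step 5: the core follows $Y$.* Apply Lemma 3 with the targets of Step 3. By (10), the defect has three parts:

- In the memory columns it comes only from the sensor and is at most $\mu$.
- In the column clk it is at most $(M+1)/D\le2M/D$.
- In every other column it equals $Y_j'$.

So we may take $\xi=\mu+2M/\sqrt D+M/\sqrt W$. Also $|Y(0)|_w^2\le M^2/W$, because the clock and the memory start at 0. By (11), for small $\theta$ we may take $\eta=n_0m\delta+61M^2/m$. Now (8) gives $|y_7-Y_7|\le1/\kappa$, and so
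$$|\tilde y-Y_7|\le2/\kappa\qquad\text{on }[0,T_0].$$

*Step 6: the outcome.* By (9), the average (13) puts weight at most $4/\kappa$ on times before $4K$, and at most $4/\kappa$ on times after $T_0$.

If the formula is false, then $Y_7=0$ throughout. Hence $|z_*|\le Z(2+4\cdot12)/\kappa\le\epsilon/4$ at all times. By (12), all amplifier rows have $|s_i|\le\epsilon/2$. The other commodities have at most an $\epsilon/4$ fraction of the demand, so $\|x(t)-x(0)\|\le\epsilon$ after normalisation.

If the formula is true, the same estimate holds for $\tau\le4$, which covers $t\le2^n$. On $[4K,T_0]$ we have $Y_7\ge0.9$. Since $\kappa\ge2000$, for all $\tau\ge T_0$ we get
$$z_*/Z\ge(1-8/\kappa)(0.9-2/\kappa)-96/\kappa\ge0.8.$$
Every amplifier row then has $z_i\ge Z/2$, so the share of its minus path is at most $e^{-Z}\le\epsilon/2$. The marked paths carry at least $1-\epsilon$ from time $T=T_0/\theta$ on.

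For small $\theta$, every path has latency less than $1+\epsilon$ times the average of its commodity at all times. This proves the remark after the theorem as well. □

For the classical dynamics it is convenient to work with accumulated latencies. For a vector $L$ indexed by paths, let $\Gamma(L)$ be the flow that splits each commodity in proportion to $x_p(0)e^{-L_p}$. Then $x(t)=\Gamma(L(t))$ with $L(t)=\int_0^tl(x)$. Moreover,
$$\mathcal D(x,L):=\mathrm{KL}(x\|\Gamma(L))=\mathrm{KL}(x\|x(0))+x\cdot L+\sum_id_i\ln\sum_{p\in P_i}\frac{x_p(0)}{d_i}e^{-L_p}.\tag{14}$$
Let $\hat x(t)$ be any piecewise constant curve of flows, and put
$$\hat L(t)=\int_0^tl(\hat x),\qquad \mathcal E(t)=\frac12\sum_ea_e\Bigl(\int_0^t(x_e-\hat x_e)\Bigr)^2.$$
Since the latencies are affine and $\mathcal D(x,L)=0$,
$$\dot{\mathcal E}=(x-\hat x)\cdot(L-\hat L)=\mathcal D(\hat x,\hat L)-\mathcal D(x,\hat L)-\mathrm{KL}(\hat x\|x).$$
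Therefore
$$\mathcal E(t)+\int_0^t\mathrm{KL}(\hat x\|x)\le\int_0^t\mathcal D(\hat x,\hat L).\tag{15}$$
This is an a posteriori error estimate of the kind used for gradient flows in [18].

*Proof (of Theorem 2).* For membership, use Euler's method with step size $h$. In each step let $\hat x$ be the value of $\Gamma(\hat L)$ at the start of the step, with shares rounded to polynomially many bits. For an exponentially small $h$ and sufficiently fine rounding, the right-hand side of (15) is exponentially small at $t=T$. By Cauchy–Schwarz, $|L_p-\hat L_p|^2\le2\mathcal E\sum_ea_e$. So $\Gamma(\hat L(T))$ gives all shares to high accuracy. Only $\hat L$ and a step counter are stored, which takes polynomial space.

For hardness, take $T_0=4K$, $\theta=1$ and $\delta=2^{-k}$. The dynamics with $\lambda_i=1/\delta$ is the classical one run faster by the factor $1/\delta$. By (6) it satisfies $z_i=r_i/\delta$, whatever the constant parts of the latencies are. Thus Lemma 3 applies with all lengths equal to $\delta$ and with $\zeta=0$.

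We keep the rows of $A^0$, the weights, and the offsets except for the term $-a\mathbf 1_{\rm one}$. We drop the brake, the amplifier and the timer, and we replace the anchor and the sensor as follows.

Add a column $o$ and the equations that express $y_{\rm one}=2^ky_o$ by $k$ doublings, with copies and links as in Lemma 2. Each equation now becomes a single row. The anchor becomes the row $y_o$. All these rows get a large mass $m_1$. The new columns have weight $W$ and offset 0, except that $b_o=-a_1$ for an integer $a_1$ with $|a_1-m_1\tanh1|\le1$. The curve $Y$ extends to them with $Y_o=\delta$.

The form $y_{\rm one}-2^ky_o$ is a combination of the equation rows with coefficients $|\gamma_i|\le2^k$. Give these rows the targets $-f_{\rm one}\gamma_i/m_1$, and give the anchor the target $(a_1-2^kf_{\rm one})/m_1$. Then (10) holds without the brake term. Each new target is within $2^{k+1}M/m_1$ of $\tanh((AY)_i/\delta)$. By (F2), its contribution to $\eta$ is $O(4^kM^2/m_1)$.

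The sensor becomes the row $y_7-y_1$, with mass $\mu$. No main row contains copies of two memory columns, so Step 1 above still shows that each commodity has exactly two paths.

Take $m=M$. Choose $D$ large and $\delta$ small, and then $m_1,W$ large and $\mu$ small. Lemma 3 gives $|y-Y|_w\le1/4$ on $[0,T_0]$. By Lemma 1, at time $T_0$ we have $y_7-y_1\ge1/2$ if the formula is true, and $y_7-y_1\le-1/2$ otherwise. The sensor has $z_*=(y_7-y_1)/\delta$, so its plus path and the time $T=T_0/\delta$ form the required instance.

In the coordinates $y_j/\sqrt{w_j}$, equation (5) is here the gradient flow of the convex function $b\cdot y+\delta\sum_im_i\ln\cosh((Ay)_i/\delta)$. This proves the remark after the theorem. □

*Proof (of Theorem 3).* Let $S=2+\lceil\max_p\ln(1/x_p(0))\rceil$ and $k=\lceil9S/\epsilon^2\rceil$. We make $N=k^2+k$ steps of length $h=T/k^2$. Starting with $L^0=0$, step $j$ finds a flow $x^j$ such that
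$$\mathcal D(x^j,L^j)\le1/N,\qquad\text{where }L^j=L^{j-1}+h\,l(x^j).$$
By (14), the function $x\mapsto\mathcal D(x,L^{j-1}+h\,l(x))$ is convex, because $l$ is affine and $x\cdot l(x)$ is convex. It vanishes at the minimiser of $h\Phi(x)+\mathcal D(x,L^{j-1})$. Its values are bounded by a number with polynomially many bits. Hence the ellipsoid method [13] finds a suitable $x^j$, with shares of a fixed polynomial bit length, in polynomial time. We output the average of the last $k$ flows.

Let $x^*$ be an equilibrium, so that $\mathcal D(x^*,0)\le S$. Since $(x^j-x^*)\cdot l(x^j)\ge0$, equation (14) gives
$$\mathcal D(x^j,L^{j-1})-\mathcal D(x^j,L^j)\le\mathcal D(x^*,L^{j-1})-\mathcal D(x^*,L^j).$$
Summing over $j$ yields $\sum_j\mathcal D(x^j,L^{j-1})\le S+1$.

Let $\hat x=x^j$ during step $j$. As $\mathcal D$ is convex in its second argument, the right-hand side of (15) is at most $h(S+2)\le2Sh$. By Pinsker's inequality, the mean of $\|\hat x-x\|$ over the last $k$ steps, which form the interval $[T,T+T/k]$, is at most $2\sqrt{S/k}$.

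It remains to see that $x$ hardly moves in this interval. We have
$$\frac d{dt}\mathrm{KL}(x^*\|x)=-(x-x^*)\cdot l(x)\le-(\Phi(x)-\Phi(x^*)).$$
Since $\Phi$ is non-increasing, $\Phi(x(T))-\Phi(x^*)\le S/T$. By (2) and Cauchy–Schwarz, $\|\dot x\|^2\le-\dot\Phi$. Hence $\|x(t)-x(T)\|\le\sqrt{S/k}$ throughout the interval. The total error is at most $3\sqrt{S/k}\le\epsilon$. □

## 6 Conclusions and Open Problems

A convex potential ensures that selfish routing converges, but it does not make the outcome predictable. With a common rate of adaptation, the limit and the bulk of the trajectory are described by convex programs, although minorities can already solve PSPACE-complete problems. When each commodity judges latencies on its own scale, such a minority can determine the final routes of almost everybody.

Some questions are not settled by our results:

- We prove no upper bound for the relative dynamics. Can its final equilibrium be approximated in polynomial space?
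- Our networks use numbers of exponential magnitude. What is the complexity of prediction if demands and latency coefficients are given in unary?
- Does Theorem 2 hold for singlecommodity networks in which all paths carry initial flow?
- The estimate (15) relies on affine latencies. Does Theorem 3 extend to polynomial latency functions?

## References

1. Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 21:2235–2240, 1980.
2. G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. In *Proc. EC*, 2023.
3. D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 38(1):150–164, 1989.
4. M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.
5. A. Blum, E. Even-Dar, and K. Ligett. Routing without regret. In *Proc. PODC*, 2006.
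6. J.-Y. Cai and M. Furst. PSPACE survives constant-width bottlenecks. *Int. J. Found. Comput. Sci.*, 2(1):67–76, 1991.
7. V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. In *Proc. COLT*, 2019.
8. Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proc. SODA*, 2015.
9. J. Fearnley and R. Savani. The complexity of the simplex method. In *Proc. STOC*, 2015.
10. S. Fischer, H. Räcke, and B. Vöcking. Fast convergence to Wardrop equilibria by adaptive sampling methods. In *Proc. STOC*, 2006.
11. S. Fischer and B. Vöcking. On the evolution of selfish routing. In *Proc. ESA*, 2004.
12. P. W. Goldberg, C. H. Papadimitriou, and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. In *Proc. FOCS*, 2011.
13. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
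14. D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.
15. V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.
16. J. Li, Q. Wang, L. Feng, J. Xie, and Y. Nie. A day-to-day dynamical approach to the most likely user equilibrium problem. arXiv:2401.08013, 2024.
17. P. Mertikopoulos and A. L. Moustakas. Balancing traffic in networks: redundancy, learning and the effect of stochastic fluctuations. arXiv:0912.4012, 2009.
18. R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 53(5):525–589, 2000.
19. J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 15(3):693–733, 2003.
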